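# Reinforcement Learning from Θ(d log log K) Segment Rewards

Claude

*Autonomous unpublished manuscript*

**Abstract.** In reinforcement learning (RL) with sum segment feedback, the agent sees only the total reward of each segment of its experience. Recent work shows that, in $d$-dimensional linear MDPs with known transitions, one total per episode is as good as one per step. We determine how much further the feedback can be coarsened when segments may extend over several episodes. With i.i.d. initial states, $\Theta(d\log\log K)$ totals over all $K$ episodes are necessary and sufficient for $\widetilde O(\sqrt K)$ regret. With known transitions, this many totals give the minimax regret $\widetilde O(d\sqrt{HK})$. With unknown transitions, a polynomial-time algorithm whose segments are fixed in advance has regret $\widetilde O(d^{5/2}H^{3/2}\sqrt K)$ for large $K$. This improves the previous guarantee for segment feedback, which uses at least $K$ totals. The lower bound holds for every segmentation rule. If the initial states are chosen by an oblivious adversary, the answer becomes $\Theta(d\log K/\log\log K)$ for segmentations that depend on the realized features, and $\widetilde\Omega(\sqrt K)$ for those that do not. Against an adaptive adversary, $\widetilde\Omega(K)$ totals are required.

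## 1 Introduction

Reinforcement learning (RL) trains an agent from the rewards it collects in an unknown environment. In many deployments, states and actions are logged at no cost but rewards are not. A fleet operator receives a fuel bill that covers many trips. An advertiser receives a conversion count that has been aggregated to protect its users. In each case one number reports the sum of many rewards.

Du et al. (2025) formalized such feedback by splitting each episode of length $H$ into $m$ segments and revealing one label per segment. Liu et al. (2026) extended the model to linear Markov decision processes (MDPs). For sum feedback and known transitions, they proved that the minimax regret over $K$ episodes is $\widetilde\Theta(d\sqrt{HK})$ for every $m$. For binary feedback, they also let the agent choose the segments, and asked whether choosing them from the realized features can provably help.

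Their result shows that going from $HK$ labels down to $K$ labels costs nothing. It does not show where a cost begins, because their model cannot express fewer than $K$ labels. This leaves a basic question: *how many segment labels does RL need in total, and where should the segments be cut?*

To answer it, we keep their MDP, noise and objective, and allow a segment to cross episode boundaries. This raises three challenges.

(i) A label is one linear measurement of the reward parameter. Under unknown transitions, the agent must find $d$ informative measurements while receiving no reward information and incurring little regret.

(ii) The familiar lower-bound arguments give $\Omega(d)$ labels from the dimension and $\Omega(\log\log K)$ from batching. They do not give the product, since a single label can test whether anything is visible at a given scale.

(iii) When the initial states vary, the features of exploratory actions can cancel inside a segment. A segment may then be costly and still reveal nothing.

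Table 1 summarizes our results. Our contributions are as follows.

1. For known transitions, algorithm $\mathtt{SegElim}$ attains the minimax regret $\widetilde O(d\sqrt{HK})$ from $O(d\log\log K)$ labels.
2. We prove that $\Omega(d\log\log K)$ labels are necessary for $\widetilde O(\sqrt K)$ regret. More generally, regret $K^{1/2+\alpha}$ takes $\Theta(d\log(1/\alpha))$ labels, a number that does not grow with $K$.
3. For unknown transitions, algorithm $\mathtt{SegSpan}$ converts a known-reward RL algorithm into one that uses at most $(d+1)\log_2\log_2K$ labels, at times fixed in advance.
4. For adversarial initial states, we give algorithm $\mathtt{SegProbe}$ and matching lower bounds on the number of labels. They show that *under sum feedback, feature-dependent segmentation can reduce the number of labels exponentially*.

**Table 1.** Number of labels needed over $K$ episodes.

| Result | Initial states | Segmentation | Regret $\sqrt K\log^cK$ | Regret $K^{1/2+\alpha}$ |
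|---|---|---|---|---|
| Theorems 1–3 | Stochastic | Predetermined or feature-dependent | $\Theta(d\log\log K)$ | $\Theta(d\log(1/\alpha))$ |
| Theorems 4, 5(a) | Oblivious | Feature-dependent | $\Theta(d\log K/\log\log K)$ | $\Theta(d/\alpha)$ |
| Theorem 5(b) | Oblivious | Feature-blind | $\widetilde\Omega(\sqrt K)$ | $\Omega(K^{1/2-\alpha})$ |
| Theorem 5(c) | Adaptive | Feature-dependent | $\widetilde\Omega(K)$ | $\Omega(K^{1-2\alpha})$ |

*Notation.* In the table, $d\ge3$, $H$ and $0<\alpha\le1/100$ are fixed, $c$ is a sufficiently large absolute constant, and $K\to\infty$. Every entry holds for both known and unknown transitions. $\widetilde O$ and $\widetilde\Omega$ hide logarithmic factors.

## 2 Related Work

### 2.1 RL with Sparse Feedback

Efroni et al. (2021a) studied tabular RL with one reward total per episode, and Cassel et al. (2024) treated linear MDPs. Du et al. (2025) and Liu et al. (2026) considered $m\ge1$ totals per episode. All of these works use at least $K$ labels.

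Efroni et al. (2021b) imposed a budget of $M$ reward queries, each about a single round. For linear bandits, the optimal regret is then of order $dK/\sqrt M$, so $\sqrt K$ regret again takes order $K$ queries. Lau et al. (2026) studied linear bandits in which one bit is communicated per batch of a fixed size.

### 2.2 Learning with Limited Adaptivity

Stochastic bandits need $\Theta(\log\log K)$ batches (Perchet et al., 2016; Gao et al., 2019). The same holds for linear bandits with fixed or stochastic action sets (Esfandiari et al., 2021; Ruan et al., 2021; Hanna et al., 2023; see also Yu and Oh, 2026). With adversarial contexts, about $d\log K$ policy switches are necessary and sufficient (Abbasi-Yadkori et al., 2011; Ruan et al., 2021), while a fixed grid needs order $\sqrt K$ batches (Han et al., 2020). Wang et al. (2021) and Qiao et al. (2022) obtained related results for MDPs. In all these models, every individual reward is eventually revealed.

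The closest precursor of our upper bounds is batched elimination with a small-support design, as in Hanna et al. (2023). Its estimator uses only one total per support point, so for bandits it implicitly needs $O(d\log\log d\cdot\log\log K)$ totals. Theorem 1 builds on this scheme. The scheme needs the expected features of the candidate policies, which are unavailable in the settings of Theorems 3 and 4.

Simchi-Levi and Xu (2019) proved a lower bound of product form on the number of arm switches. It does not apply to labels, because our agent may switch freely inside a segment.

## 3 Problem Formulation

### 3.1 Episodic Linear MDPs

An episodic MDP has a state space $\mathcal S$, a finite action space $\mathcal A$, a horizon $H$, transitions $P_h$ and an unknown reward $r:\mathcal S\times\mathcal A\to[-1,1]$. This is the setting of Liu et al. (2026) with $r_{\max}=1$.

**Assumption 1 (Linear MDP; Jin et al., 2020).** For a known feature map with $\|\psi(s,a)\|_2\le1$,
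$$r(s,a)=\langle\psi(s,a),\theta^*\rangle,\qquad P_h(\cdot\mid s,a)=\langle\psi(s,a),\mu_h(\cdot)\rangle,$$
where $\|\theta^*\|_2\le\sqrt d$ and $\||\mu_h|(\mathcal S)\|_2\le\sqrt d$.

Let $\phi^\tau$ be the sum of the features along a trajectory $\tau$, and let $\phi^\pi(s)$ be its expectation under policy $\pi$ from initial state $s$. The optimal value under reward parameter $\theta$ is $V_\theta(s)=\max_\pi\langle\phi^\pi(s),\theta\rangle$. Let $\pi^*$ be an optimal policy for $\theta^*$.

We consider three kinds of initial states $s_1^k$:

- *stochastic*: i.i.d. with law $\rho$, as in Liu et al. (2026);
- *oblivious*: an arbitrary sequence fixed in advance;
- *adaptive*: each may depend on the earlier trajectories.

In the stochastic case we write $\phi^\pi=\mathbb E_{s\sim\rho}\phi^\pi(s)$, and "known transitions" includes knowing $\rho$.

### 3.2 Sum Feedback over Variable Segments

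Number all steps consecutively as $t=1,\dots,HK$. Step $t$ generates a hidden reward $r(s_t,a_t)+\varepsilon_t$. The noises are zero-mean and 1-sub-Gaussian, and are independent of one another and of all other randomness. States and actions are always observed.

At the end of any episode, the agent may place cuts anywhere between its previous cut and the current step. Each cut closes a *segment* and reveals a *label*, which is the sum of the hidden rewards in that segment. Let $M$ be the total number of labels. The equal-length model of Liu et al. (2026) is a special case with $M=mK$.

We call a general segmentation rule *feature-dependent*. A rule is *feature-blind* if its cutting decisions depend only on the episode index, earlier labels and the agent's random seed. It is *predetermined* if they depend only on the episode index.

### 3.3 Learning Objective

The agent plays policy $\pi^k$ in episode $k$. It aims to keep small both $M$ and the expected regret
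$$\mathcal R(K)=\mathbb E\sum_{k=1}^K\Big(V_{\theta^*}(s_1^k)-\langle\phi^{\pi^k}(s_1^k),\theta^*\rangle\Big).$$
Throughout, $K\ge4$, $\delta=(2dHK)^{-4}$, $\iota=\log(2d/\delta)$, and $C_0$ is a sufficiently large absolute constant. Every algorithm stops when $K$ episodes have been played.

## 4 Stochastic Initial States with Known Transitions

We begin with known transitions, where only the reward has to be learned. Equal-length segments are a poor choice even here. With $M$ equal segments, the first label arrives after $K/M$ episodes, so the regret on a two-action instance is $\Omega(K/M)$.

### 4.1 Algorithm $\mathtt{SegElim}$ and Regret Upper Bound

A *volumetric spanner* of a family of vectors (cf. Hazan and Karnin, 2016) consists of $2d$ members $z_1,\dots,z_{2d}$ such that every member can be written as $z=\sum_ic_i(z)z_i$ with $\|c(z)\|_2\le2$. It exists by Lemma D.1.

**Algorithm 1** $\mathtt{SegElim}$

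1. **Input:** number of phases $b$. Let $\Pi_1$ contain all policies, and let $\kappa=\max\{1,K/(d^2H)\}$.
2. **For** $\ell=1,\dots,b$, set $n=n_\ell=\lceil dH\kappa^{1-2^{1-\ell}}\rceil$ and $\epsilon_\ell=C_0\iota\sqrt{dH/n}$, and perform Lines 3–7.
3. Choose $\pi_1,\dots,\pi_{2d}\in\Pi_\ell$, with repetition allowed, whose features form a volumetric spanner of $\{\phi^\pi:\pi\in\Pi_\ell\}$, with coefficients $c$.
4. Play each $\pi_i$ for $n$ episodes. Among these episodes, choose $2d$ *anchors* whose realized features form a volumetric spanner of all the realized features, with coefficients $c'$. Cut before and after each anchor, and at the current step. Let $y_a$ be the label of anchor $a$.
5. Choose $\tilde\theta$ with $\|\tilde\theta\|_2\le\sqrt d$ and $|\langle\phi^\tau,\tilde\theta\rangle-\sum_ac'_a(\phi^\tau)y_a|\le\sqrt{8H\iota}$ for every trajectory $\tau$ of Line 4. Take $\tilde\theta=0$ if there is none.
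6. Play each $\pi_i$ for $n$ further episodes as one segment, with label $Y_i$ and realized feature sum $X_i$. Set $Z_i=Y_i-\langle X_i-n\phi^{\pi_i},\tilde\theta\rangle$.
7. Set $\hat v(\pi)=\frac1n\sum_ic_i(\phi^\pi)Z_i$ and $\Pi_{\ell+1}=\{\pi\in\Pi_\ell:\hat v(\pi)\ge\sup_{\Pi_\ell}\hat v-2\epsilon_\ell\}$.
8. After the last phase, play any policy in $\Pi_{b+1}$.

Lines 3, 6 and 7 are batched elimination. Without the correction in Line 6, random transitions would add noise of order $H\sqrt n$ to each label, and the regret bound would lose a factor $\sqrt H$. The anchors provide a rough reward estimate that reduces this noise to order $\sqrt{Hn}$ (Lines 4–5).

**Theorem 1.** *Suppose that the initial states are stochastic and the transitions are known. For every $b\ge1$, Algorithm 1 uses at most $7db$ labels, and*
$$\mathcal R(K)=O\Big(\iota\,\big(b+K^{2^{-b}}\big)\,d\sqrt{HK}+d^2H^2\Big).$$

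With $b=\lceil\log_2\log_2K\rceil$, the regret is $\widetilde O(d\sqrt{HK}+d^2H^2)$. The leading term matches the $\Omega(d\sqrt{HK})$ lower bound of Liu et al. (2026), which holds even when every reward is observed. Like their optimal algorithm, $\mathtt{SegElim}$ is not computationally efficient.

### 4.2 Label Lower Bound

Algorithm 1 pays order $d$ labels in each of its $\log\log K$ phases. We now show that this product is unavoidable.

**Theorem 2.** *Fix $d\ge3$, $H$, $K$ and $\Lambda\ge1$. There is a family of one-state linear MDPs with a common feature map and the following property. If an algorithm has $\mathcal R(K)\le\Lambda\sqrt{HK}$ on every member, then on some member*
$$\mathbb E[M]\ge\frac{d-2}{60}\,\log_4\frac{\log(HK)}{20\log(17\Lambda)}.$$

For fixed $d$ and $H$ and any $\Lambda=\mathrm{poly}(d,H,\log K)$, the right side is $\Omega(d\log\log K)$ as $K\to\infty$. Hence *the granularity of sum feedback does not affect the minimax rate down to order $d\log\log K$ labels, and it does below that.*

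*Proof sketch.* Each of $d-2$ reward coordinates encodes a string of about $\log\log K$ digits, and the $\ell$-th digit takes $N_\ell$ values. An action guesses all the digits. A convex penalty makes the loss depend on the first wrong digit.

We choose the scales so that low regret forces the agent to learn most level-$\ell$ digits by a time $t_\ell$. Low regret also prevents it from learning them by time $t_{\ell-1}$, even from individual rewards. It must therefore gain $\Omega(d\log N_\ell)$ bits in between. One label in this period carries only $O(\log N_\ell)$ bits, so each level costs $\Omega(d)$ labels.

Bounding the information in a measurement by its signal-to-noise ratio is familiar from adaptive sparse recovery (Price and Woodruff, 2013). Here the ratio is controlled by the regret. Appendix A.2 gives the full proof.

## 5 Stochastic Initial States with Unknown Transitions

With unknown transitions, the agent cannot compute $\phi^\pi$. We access the MDP only through an algorithm for known rewards.

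### 5.1 The Base Learner

**Assumption 2.** A *base learner* receives a vector $\theta$ and chooses each policy from its earlier trajectories. For every fixed sequence of initial states, with probability at least $1-\delta$, for all $t\le K$,
$$\sum_{k\le t}\big(V_\theta(s_1^k)-\langle\phi^{\pi^k}(s_1^k),\theta\rangle\big)\le\|\theta\|_2\,(C_1\sqrt t+C_2).$$

Linear MDPs have polynomial-time base learners. For known rewards in $[0,1]$, LSVI-UCB++ has regret $\widetilde O(d\sqrt{H^3K}+d^7H^8)$ with high probability (He et al., 2023). We apply it to the reward $(1+\langle\psi,\theta\rangle/\|\theta\|_2)/2$ and restart it on blocks of doubling length. This gives
$$C_1=\widetilde O(dH^{3/2}),\qquad C_2=\widetilde O(d^7H^8).\tag{1}$$
With known transitions, exact planning gives $C_1=C_2=0$. Theorems 3 and 4 use the linearity of the transitions only through Assumption 2. They therefore apply to any class of MDPs with linear rewards and a base learner.

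### 5.2 Algorithm $\mathtt{SegSpan}$ and Regret Upper Bound

A *run with parameter $\theta$* executes a fresh copy of the base learner on $\theta$. It needs no labels. Define
$$\eta=C_0H\sqrt\iota,\qquad\Gamma=C_1+\eta+1,\qquad J=\lceil d\log_2(1+K^2)\rceil,\qquad J'=\lceil11\iota\rceil,$$
$$P=28d\Gamma+168d^{3/2}\eta\sqrt J,\qquad\epsilon_\ell=\sqrt d\,PK^{-1/2+2^{-\ell-1}},\qquad n_\ell=\lceil K^{1-2^{-\ell}}/d+C_2^2\rceil.$$

**Algorithm 2** $\mathtt{SegSpan}$

1. **Input:** $b$. Replace $b$ by $\max\{0,\min\{b,\lfloor\log_2\log_2K\rfloor-2\}\}$, and set $\hat\theta=0$.
2. **For** $\ell=1,\dots,b$, set $n=n_\ell$, $\epsilon=\epsilon_{\ell-1}$ and $W=\Gamma^2nI$, clear all records, and perform Lines 3–7. To *record* $(z,\nu)$ means to store it, add $zz^\top$ to $W$, and return to Line 3.
3. *Baseline.* Perform a run with parameter $\hat\theta$ for $n$ episodes. Let $X^0$ be its realized feature sum and $\nu^0$ the uniform mixture of its policies. If $\|X^0\|_{W^{-1}}\ge1$, record $(X^0,\nu^0)$.
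4. *Probes.* Draw $J'$ independent uniform vectors $\zeta\in\{\pm d^{-1/2}\}^d$. For each, perform a run with parameter $\hat\theta+n\epsilon W^{-1/2}\zeta$ for up to $n$ episodes. Abort as soon as its feature sum $X$ has $\|X\|_{W^{-1}}\ge2$. If this happens after $t$ episodes, and $\nu$ is the uniform mixture of their policies, record $\big(X+(1-\frac tn)X^0,\ \frac tn\nu+(1-\frac tn)\nu^0\big)$.
5. Once all $J'$ probes finish without an abort, play $\nu^0$ until the phase has lasted $(J+1)(J'+1)n$ episodes. Cut, and ignore the label.
6. Choose at most $d$ records $(z_i,\nu_i)$ such that every recorded vector is a combination of the $z_i$ with coefficients in $[-2,2]$. Play each $\nu_i$ for $n$ episodes as one segment, with label $Y_i$. Use $\nu^0$ to fill up to $d$ such segments.
7. Replace $\hat\theta$ by any vector of norm at most $\sqrt d$ with $|Y_i-\langle z_i,\hat\theta\rangle|\le3\eta\sqrt n$ for all chosen records. Take $\hat\theta=0$ if there is none.
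8. After the last phase, perform a run with parameter $\hat\theta$ until the end.

A mixture is played by drawing a fresh policy from it in each episode.

The probes search for nearly optimal policies whose features are not yet covered by $W$. A probe may find a bad policy, but the abort rule stops it before it costs more than $O(n\epsilon)$ (Line 4). Only $d$ of the discovered behaviors are then replayed and labeled (Line 6). They form a barycentric spanner (Awerbuch and Kleinberg, 2008). Mhammedi et al. (2023) also built such spanners by approximate policy optimization, in order to explore without a regret constraint.

**Theorem 3.** *Suppose that the initial states are stochastic and Assumption 2 holds. Let $Q=d^{3/2}C_1+d^{5/2}H$. For every $b\ge1$, Algorithm 2 uses a predetermined segmentation with at most $(d+1)b$ labels, and*
$$\mathcal R(K)=\widetilde O\Big(Q\,K^{1/2+2^{-b-1}}+dQ(1+C_2^2)\Big).$$

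By (1), every linear MDP can be learned in polynomial time from at most $(d+1)\log_2\log_2K$ labels, with regret
$$\widetilde O\big(d^{5/2}H^{3/2}\sqrt K+\mathrm{poly}(d,H)\big).$$
In the same setting, Liu et al. (2026) obtain $\widetilde O(d^{5/2}H^2\sqrt K)$ from $mK$ labels. Taking $b=6$ shows that $6(d+1)$ labels already give regret $\mathrm{poly}(d,H)\cdot K^{0.51}$.

## 6 Adversarial Initial States

Theorem 3 shows that, with stochastic initial states, a predetermined segmentation attains the optimal order of labels. We now show that this fails when the initial states can change over time.

### 6.1 Algorithm $\mathtt{SegProbe}$ and Regret Upper Bound

Suppose that some initial states offer the features $\{0,u\}$ and others offer $\{0,-u\}$. An agent that explores in both cases may produce a segment whose features sum to zero. An agent that holds one sampled parameter for a whole segment avoids this cancellation, but it may never try the better action.

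$\mathtt{SegProbe}$ mostly follows one sampled parameter, the *leader*, and occasionally probes other samples to detect when it should cut. Ensembles of sampled reward models also appear in Lu and Van Roy (2017), Cassel et al. (2024) and Liu et al. (2026). Here the ensemble determines the segment boundaries. Define
$$n=\lceil150\iota\rceil,\qquad q=\frac1{4n},\qquad\lambda=\frac{8H\iota}{q^2},\qquad\beta=\sqrt{d\log(1+K)+2\iota}+\sqrt{\lambda d}.$$

**Algorithm 3** $\mathtt{SegProbe}$

1. **Input:** $\Lambda\ge1$. Let $w(t)=\Lambda\sqrt{Ht}$. For each segment, perform Lines 2–6.
2. Let the earlier segments have $t_i$ episodes, feature sums $X_i$ and labels $Y_i$. Set $\Sigma=\lambda I+\sum_i\frac{X_iX_i^\top}{Ht_i}$ and $\hat\theta=\Sigma^{-1}\sum_i\frac{X_iY_i}{Ht_i}$.
3. For $j\in[n]$, draw $\theta_j\sim\mathcal N(\hat\theta,\beta^2\Sigma^{-1})$ independently, start copy $j$ of the base learner on $\theta_j$, mark it *live*, and set $\hat U_j=0$. Draw a leader $f\in[n]$ uniformly.
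4. In episode $t=1,2,\dots$ of the segment, draw $I_t\in\{0,\dots,n\}$ with $\Pr(I_t=j)=q$ for each $j\ge1$. If $I_t$ is a live copy $j$, play its current policy, give it the trajectory $\tau$, and add $\phi^\tau/q$ to $\hat U_j$. Otherwise, play the current policy of copy $f$ and give the trajectory to no copy.
5. After episode $t$, *retire* every live copy with $\|\hat U_j\|_{\Sigma^{-1}}>8w(t)$.
6. Cut as soon as the leader is retired or at least $n/10$ copies are retired.

The copies learn only from their own probes (Line 4), so their retirement times are independent of the choice of leader. A completed segment therefore ends with the leader's retirement with constant probability. When it does, its label is informative. Until the cut, some live copy is optimistic, and this controls the regret of all live copies.

**Theorem 4.** *Suppose that the initial states are oblivious and Assumption 2 holds. For every $\Lambda\ge1$, Algorithm 3 satisfies*
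$$\mathbb E[M]=O\Big(1+\frac{d\log K}{\log(1+\Lambda)}\Big),\qquad\mathcal R(K)=\widetilde O\Big(d^{3/2}(\Lambda H+C_1)\sqrt K+d^2(C_2+H)\Big).$$

The choices $\Lambda=\log K$ and $\Lambda=K^{\alpha/2}$ give the upper bounds in the second row of Table 1.

### 6.2 Lower Bounds

**Theorem 5.** *Fix $d\ge3$, $H$ and $K$. Each statement holds for a suitable family of linear MDPs with a common feature map and known transitions. In (b) and (c), $M_0$ is a positive integer and the algorithm has $\mathbb E[M]\le M_0$ on every instance.*

*(a) If an algorithm has $\mathcal R(K)\le\Lambda\sqrt K$ on every oblivious instance, where $\Lambda\ge1$, then on some such instance*
$$\mathbb E[M]\ge\frac{d-2}2\Big(\frac{\log(K/d)}{4\log(36\Lambda)}-2\Big).$$

*(b) Every feature-blind algorithm has $\mathcal R(K)\ge\frac14\lfloor K/(2M_0)\rfloor$ on some oblivious instance.*

*(c) Every algorithm has $\mathcal R(K)\ge K/(8\sqrt{M_0})$ on some adaptive instance.*

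Parts (a) and (b) are label versions of lower bounds of Ruan et al. (2021) and Han et al. (2020), respectively. Theorem 4 and part (b) together settle the sum-feedback version of the question of Liu et al. (2026): *cutting according to the realized features reduces the number of labels from $\widetilde\Omega(\sqrt K)$ to $O(d\log K)$.*

Part (c) shows that obliviousness is essential, because an adaptive adversary can force cancellation in every segment. With known transitions, its dependence on $K$ and $M_0$ is tight up to logarithms. One can isolate single episodes and run the budgeted linear bandit algorithm of Efroni et al. (2021b).

## 7 Conclusion and Future Work

We have determined how many sum labels RL needs. For $\widetilde O(\sqrt K)$ regret, the number is doubly logarithmic in $K$ with stochastic initial states, nearly logarithmic with oblivious ones, and nearly linear with adaptive ones. In the oblivious case, the cuts must depend on the realized features.

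Three questions remain open. First, under unknown transitions, our leading term exceeds the known-reward minimax rate $dH^{3/2}\sqrt K$ by a factor $d^{3/2}$. Second, Theorem 2 uses a large action set, and small tabular MDPs may need fewer labels. Third, our results count labels and do not charge for their length. They also do not cover binary feedback, where long segments saturate the sigmoid.

## Appendix A: Proofs for Known Transitions

**Convention.** Each upper-bound proof uses $O(\iota K^2)$ events, each of which fails with probability at most $\delta$. The regret is always at most $2HK$, and Algorithm 3 uses at most $K$ labels. Failures therefore add $O(1)$ to each expectation, and we argue on the intersection of these events.

### A.1 Proof of Theorem 1

A phase makes at most $4d+1+2d\le7d$ cuts. If $K\le d^2H$, the regret is at most $2d^2H^2$. We therefore assume $\kappa=K/(d^2H)$. Fix a phase, and note that $n\ge dH$.

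**The rough estimate.** The trajectories of Line 4, and hence the anchors and $c'$, are independent of the reward noise in those episodes. For each such trajectory, $\sum_ac'_a(\phi^\tau)y_a-\langle\phi^\tau,\theta^*\rangle$ is sub-Gaussian with variance proxy $4H$. Its absolute value is thus at most $\sqrt{8H\iota}$.

So $\theta^*$ is feasible in Line 5. The error $e=\theta^*-\tilde\theta$ has $\|e\|_2\le2\sqrt d$, and $\langle\phi^\tau,e\rangle^2\le32H\iota$ for all $2dn$ trajectories. Let $v_i=\mathbb E_{\tau\sim\pi_i}\langle\phi^\tau,e\rangle^2$, with $e$ held fixed. Lemma D.2(iii) gives
$$n\sum_iv_i\le2\cdot2dn\cdot32H\iota+8H^2\iota\cdot4d\le160\,dnH\iota.$$

**The value estimates.** The error $\xi_i=Z_i-n\langle\phi^{\pi_i},\theta^*\rangle$ is the reward noise of segment $i$ plus $\langle X_i-n\phi^{\pi_i},e\rangle$. Given $e$, the latter is a sum of $n$ independent centered terms. Each has variance at most $v_i$ and magnitude at most $4H\sqrt d$. By the sub-Gaussian and Bernstein inequalities,
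$$|\xi_i|=O\big(\sqrt{nH\iota}+\sqrt{nv_i\iota}+H\sqrt d\,\iota\big).$$
Hence $\|\xi\|_2^2=O(dnH\iota^2+d^2H^2\iota^2)=O(dnH\iota^2)$. For every $\pi\in\Pi_\ell$,
$$|\hat v(\pi)-\langle\phi^\pi,\theta^*\rangle|\le2\|\xi\|_2/n\le\epsilon_\ell.$$
By induction, $\pi^*$ is never eliminated, and every policy in $\Pi_{\ell+1}$ is $4\epsilon_\ell$-optimal.

**Regret.** Phase 1 costs at most $4dn_1\cdot2H=8d^2H^2$. Phase $\ell\ge2$ costs at most
$$16dn_\ell\epsilon_{\ell-1}=O(\iota d^2H\sqrt\kappa)=O(\iota d\sqrt{HK}).$$
Line 8 costs at most $4K\epsilon_b=O(\iota d\sqrt{HK}\,\kappa^{2^{-b}})$. Summing these terms proves the theorem. ∎

### A.2 Proof of Theorem 2

Let $T=HK$, $R=\Lambda\sqrt T$, $p=d-2$ and $N=\lceil16\Lambda\rceil$. Let $L$ be the largest integer with $N^{4^{L-1}}\le R^{1/10}$. Then
$$L>\log_4\frac{\log T}{20\log(17\Lambda)}.$$
We may assume $L\ge1$, since otherwise the claim is trivial. It suffices to prove $\mathbb E[M]\ge pL/60$ under a prior on instances.

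**Step 1: Scales.** For $\ell\in[L]$, define
$$N_\ell=N^{4^{L-\ell}},\qquad u_1=\frac1{N_1},\qquad u_\ell=\frac{u_{\ell-1}}{2N_\ell}\ \ (\ell\ge2),\qquad\epsilon_\ell=\frac{N_\ell^8}R,\qquad v_\ell=\frac{\epsilon_\ell}{u_\ell}.$$
Then $N_1u_1=1$ and $N_1v_1\le1$. For $\ell\ge2$, we have $N_{\ell-1}=N_\ell^4$ and
$$N_\ell u_\ell=u_{\ell-1}/2,\qquad N_\ell v_\ell=2N_\ell^{-22}v_{\ell-1}\le v_{\ell-1}/2.\tag{2}$$

A *string* is a sequence $a=(a_1,\dots,a_L)$ with $a_\ell\in\{0,\dots,N_\ell-1\}$. Put $x(a)=\sum_\ell u_\ell a_\ell$ and $\vartheta(a)=\sum_\ell v_\ell a_\ell$. By (2), the digits from position $\ell$ onward contribute at most $N_\ell u_\ell$ to $x$ and at most $N_\ell v_\ell$ to $\vartheta$. Both maps therefore take values in $[0,1]$ and are strictly increasing in lexicographic order.

Let $f$ be the piecewise linear interpolation of the points $(\vartheta(a),x(a))$, and let $F(z)=\int_0^zf$. Put $c(a)=x(a)\vartheta(a)-F(\vartheta(a))\in[0,1]$. For strings $D$ and $a$, define
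$$g(D,a)=\int_{\vartheta(a)}^{\vartheta(D)}\big(f(z)-x(a)\big)\,dz=F(\vartheta(D))-x(a)\vartheta(D)+c(a)\in[0,1].$$
Let $j$ be the first position at which $a$ and $D$ differ, with $j=\infty$ if $a=D$. We need two properties of $g$. The first is
$$g(D,a)\ge\epsilon_j/8\qquad\text{if }j\le L.\tag{3}$$
To prove it, suppose $a<D$; the other case is symmetric. Let $a'$ be the last string sharing its first $j$ digits with $a$, and let $a''$ be its successor. Then $a\le a'<a''\le D$. Between $\vartheta(a')$ and $\vartheta(a'')$, the function $f$ rises linearly by at least $u_j/2$ over a length of at least $v_j/2$. The resulting triangle has area at least $\epsilon_j/8$.

For the second property, let $D^\circ$ agree with $D$ in its first $\ell-1$ digits, and let $j'=\min\{j,\ell\}$. Then
$$|g(D,a)-g(D^\circ,a)|\le N_\ell v_\ell\cdot N_{j'}u_{j'}.\tag{4}$$
Indeed, the difference is an integral over an interval of length at most $N_\ell v_\ell$. The three strings share their first $j'-1$ digits, so the integrand has magnitude at most $N_{j'}u_{j'}$.

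**Step 2: Instances.** There is one state, with $\mu_h=\sqrt d\,e_d$, and the noise is standard Gaussian. An action is a tuple $A=(a^1,\dots,a^p)$ of strings. An instance is a tuple $D=(D^1,\dots,D^p)$, which we draw uniformly. Set
$$\psi(A)=\frac1{\sqrt d}\Big(x(a^1),\dots,x(a^p),\ \frac1p\sum_ic(a^i),\ 1\Big),$$
$$\theta^*=\frac{\sqrt d}{2p}\Big(\vartheta(D^1),\dots,\vartheta(D^p),\ -p,\ -\sum_iF(\vartheta(D^i))\Big).$$
Assumption 1 holds, and
$$r_D(A)=-\frac1{2p}\sum_ig(D^i,a^i).$$
The optimal reward is $0$. Let $A_t$ be the action at step $t$. Let $n_j$ count the pairs $(t,i)$ for which $a_t^i$ first differs from $D^i$ at position $j$. By (3) and the regret hypothesis,
$$\sum_j\epsilon_j\,\mathbb E[n_j]\le16pR.\tag{5}$$

Set $t_0=0$ and $t_\ell=\lceil64R/\epsilon_\ell\rceil$. These times are nondecreasing, and $t_\ell\le\min\{T,128R/\epsilon_\ell\}$ for $\ell\ge1$. Let $M_\ell$ count the labels requested right after a step $t$ with $t_{\ell-1}<t<t_\ell$. We fix $\ell$ and show that $\mathbb E[M_\ell]\ge p/60$.

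**Step 3: Low regret limits the signal.** Let $D^\circ$ be obtained from $D$ by setting all digits from position $\ell$ onward to zero. Define
$$S(t)=\sum_{t'\le t}\big(r_D(A_{t'})-r_{D^\circ}(A_{t'})\big)^2.$$
By (4) and the Cauchy–Schwarz inequality,
$$\mathbb E\,S(t)\le\frac{(N_\ell v_\ell)^2}{4p}\sum_{j<\ell}(N_ju_j)^2\,\mathbb E[n_j]+\frac t4N_\ell^4\epsilon_\ell^2.$$
By (5) and (2), the first term is at most
$$4\max_{j<\ell}N_j^{10}\Big(\frac{N_\ell v_\ell}{v_j}\Big)^2\le4\max_{j<\ell}N_{j+1}^{40}\big(2N_{j+1}^{-22}\big)^2\le16N^{-4}\le\frac12.$$
It vanishes when $\ell=1$. The second term is at most $32N_\ell^{-12}$ at $t=t_{\ell-1}$, and at most $32N_\ell^{12}$ at $t=t_\ell$. With $\sigma=N_\ell^7$, we obtain
$$\mathbb E\,S(t_{\ell-1})\le1,\qquad\mathbb E\,S(t_\ell)\le\sigma^2.\tag{6}$$

**Step 4: Each label carries little information.** Let the transcript $O$ consist of the following.

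- The agent's random seed.
- The individual rewards of the first $t_{\ell-1}$ steps.
- One entry for each label requested before step $t_\ell$ whose segment has a nonempty part $I$ after step $t_{\ell-1}$. The entry is the sum of the rewards in $I$, divided by $\sqrt{|I|}$.

The transcript determines $A_1,\dots,A_{t_\ell}$, and it has at most $M_\ell$ entries of the third kind. Segments are disjoint. So, given $D$ and the earlier entries, an entry of the third kind has law $\mathcal N(m_D,1)$, where $m_D=|I|^{-1/2}\sum_{t\in I}r_D(A_t)$.

Define a reference law for $O$ by simulating the same agent with modified observations. Individual rewards are drawn from $\mathcal N(r_{D^\circ}(A_t),1)$, and entries of the third kind from $\mathcal N(m_{D^\circ},\sigma^2)$. This law depends on $D$ only through $D^\circ$. Hence $I(D;O\mid D^\circ)$ is at most the expected KL divergence from the true law to the reference law. Moreover,
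$$\mathrm{KL}\big(\mathcal N(m,1)\,\|\,\mathcal N(m',\sigma^2)\big)\le\log\sigma+\frac{(m-m')^2}{2\sigma^2}.$$
By the Cauchy–Schwarz inequality, the terms $(m_D-m_{D^\circ})^2$ sum to at most $S(t_\ell)$. The chain rule and (6) now give
$$I(D;O\mid D^\circ)\le\frac{\mathbb E\,S(t_{\ell-1})}2+\mathbb E[M_\ell]\log\sigma+\frac{\mathbb E\,S(t_\ell)}{2\sigma^2}\le1+7\,\mathbb E[M_\ell]\log N_\ell.\tag{7}$$

**Step 5: Low regret requires much information.** Draw $t$ uniformly from $[t_\ell]$, and guess $D^i_\ell$ by the $\ell$-th digit of $a_t^i$. A wrong guess implies a first difference at some position $j\le\ell$. By (5), the $p$ error probabilities sum to at most $16pR/(\epsilon_\ell t_\ell)\le p/4$.

The digits $D_\ell^i$ are uniform, mutually independent, and independent of $D^\circ$. Fano's inequality and $N_\ell\ge16$ give
$$I(D;O\mid D^\circ)\ge p\log N_\ell-p\log2-\frac p4\log N_\ell\ge\frac p2\log N_\ell.$$
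Comparing with (7),
$$\mathbb E[M_\ell]\ge\frac p{14}-\frac1{7\log16}\ge\frac p{60}.$$
Summing over $\ell\in[L]$ completes the proof. ∎

## Appendix B: Proof for Unknown Transitions

We prove Theorem 3. Let $\mathcal X$ be the convex hull of the vectors $\phi^\pi$, and write $\phi^\nu\in\mathcal X$ for the expected feature of a mixture $\nu$. Put
$$F(\theta)=\max_{x\in\mathcal X}\langle x,\theta\rangle,\qquad\Delta(x)=F(\theta^*)-\langle x,\theta^*\rangle.$$

**The schedule is predetermined.** Probes occur only when $\|X^0\|_{W^{-1}}<1$. So every recorded vector has $\|z\|_{W^{-1}}\ge1$, and each record at least doubles $\det W$. Also $\|z\|_2\le nH\le n\Gamma$. A phase with a record has $n\le K$ and at most $K$ records, so $\det W\le(\Gamma^2n)^d(1+K^2)^d$.

A phase therefore has at most $J$ records, and Lines 3–4 take at most $(J+1)(J'+1)n$ episodes. Hence all $d+1$ cuts of the phase occur at fixed times.

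**The invariant.** We show that after phase $\ell$, with $\epsilon=\epsilon_\ell$,
$$|\langle x,\hat\theta-\theta^*\rangle|\le\epsilon+\Delta(x)/4\qquad\text{for all }x\in\mathcal X.\tag{8}$$
This holds initially, because $\hat\theta=0$ and $\epsilon_0\ge H$. Inequality (8) implies $|F(\hat\theta)-F(\theta^*)|\le\epsilon$, and therefore
$$\tfrac34\Delta(x)-2\epsilon\le F(\hat\theta)-\langle x,\hat\theta\rangle\le\tfrac54\Delta(x)+2\epsilon.\tag{9}$$
Fix phase $\ell$, and assume (8) with $\epsilon=\epsilon_{\ell-1}$. The choice of $n$ and the cap on $b$ give
$$\Gamma\sqrt{d/n}\le P/\sqrt n\le\epsilon_\ell\le\epsilon/4.\tag{10}$$

**Concentration.** Consider a run with parameter $\theta$. Let $X_t$ be its realized feature sum after $t\le n$ episodes, and let $\bar X_t$ be the sum of the corresponding vectors $\phi^{\pi^k}$. Lemma D.2(i) and Assumption 2 give
$$\|X_t-\bar X_t\|_2\le\eta\sqrt n,\qquad|\langle X_t-\bar X_t,\theta^*\rangle|\le\eta\sqrt n,\tag{11}$$
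$$tF(\theta)-\langle\bar X_t,\theta\rangle\le\|\theta\|_2\big((C_1+\eta)\sqrt t+C_2\big).\tag{12}$$
The $\eta$ term in (12) accounts for averaging over the initial states.

Every parameter used in the phase has norm at most $\sqrt d+\epsilon\sqrt n/\Gamma$, and $C_2\le\sqrt n$. By (10), the right side of (12) is at most $\Gamma\sqrt{dn}+n\epsilon\le2n\epsilon$. Since $W\succeq\Gamma^2nI$, we also have $\|X_t-\bar X_t\|_{W^{-1}}\le1$, and each trajectory feature has $W^{-1}$-norm at most 1.

**Every run is cheap.** A baseline run satisfies $\langle\bar X^0,\hat\theta\rangle\ge nF(\hat\theta)-2n\epsilon$.

Now consider a probe with $u=W^{-1/2}\zeta$, so that $|\langle y,u\rangle|\le\|y\|_{W^{-1}}$ for all $y$. Its baseline has $\|\bar X^0\|_{W^{-1}}\le2$. Therefore
$$F(\hat\theta+n\epsilon u)\ge\langle\bar X^0/n,\ \hat\theta+n\epsilon u\rangle\ge F(\hat\theta)-4\epsilon.$$
When the probe ends after $t$ episodes, $\|X_t\|_{W^{-1}}\le3$, and so $\|\bar X_t\|_{W^{-1}}\le4$. By (12),
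$$\langle\bar X_t,\hat\theta\rangle\ge tF(\hat\theta+n\epsilon u)-2n\epsilon-4n\epsilon\ge tF(\hat\theta)-10n\epsilon.$$
By (9), every run has true regret $t\Delta(\bar X_t/t)\le16n\epsilon$. Consequently, every mixture played in Lines 5–6 has $\Delta(\phi^\nu)\le32\epsilon$.

**The final matrix covers all policies.** A probe that finishes without an abort has $\|\bar X_n\|_{W^{-1}}\le3$. For such a probe, (12) gives
$$F(\hat\theta+n\epsilon u)\le F(\hat\theta)+5\epsilon.\tag{13}$$
Suppose that, on entering Line 4, some $x\in\mathcal X$ satisfies
$$\frac{n\epsilon}{2\sqrt d}\|x\|_{W^{-1}}>F(\hat\theta)-\langle x,\hat\theta\rangle+5\epsilon.$$
Fix such an $x$ before the vectors $\zeta$ are drawn. The fourth moment of a Rademacher sum is at most three times its squared variance. The Paley–Zygmund inequality and symmetry therefore give
$$\Pr\big(\langle x,u\rangle\ge\|x\|_{W^{-1}}/(2\sqrt d)\big)\ge3/32.$$
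Except with probability $e^{-3J'/32}\le\delta$, one of the drawn directions violates (13), and so some probe is aborted. Hence no such $x$ exists when Line 5 is reached. By (9), at that point
$$\|x\|_{W^{-1}}\le\frac{14\sqrt d}n\Big(1+\frac{\Delta(x)}\epsilon\Big)\qquad\text{for all }x\in\mathcal X.\tag{14}$$

**The labels restore the invariant.** By (11), every record satisfies $|\langle z-n\phi^\nu,\theta^*\rangle|\le2\eta\sqrt n$. The label $Y_i$ is a sum of $n$ independent $O(H)$-sub-Gaussian returns, so $|Y_i-n\langle\phi^{\nu_i},\theta^*\rangle|\le\eta\sqrt n$. Thus $\theta^*$ is feasible in Line 7.

Let $e$ be the error of the new estimate. Then $|\langle z_i,e\rangle|\le6\eta\sqrt n$ for the chosen records, and $|\langle z,e\rangle|\le12d\eta\sqrt n$ for all records. Since $\|e\|_2\le2\sqrt d$,
$$\|e\|_W\le\big(2\Gamma\sqrt d+12d\eta\sqrt J\big)\sqrt n.$$
Combining this with (14) and (10),
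$$|\langle x,e\rangle|\le\frac P{\sqrt n}\Big(1+\frac{\Delta(x)}\epsilon\Big)\le\epsilon_\ell+\frac{\Delta(x)}4.$$
This proves (8) for the next phase.

**Regret.** We have $\sqrt d\,P=\widetilde O(Q)$. Phase $\ell$ costs
$$O\big((JJ'+d)\,n_\ell\epsilon_{\ell-1}\big)=\widetilde O\big(Q\sqrt K+dQ(1+C_2^2)\big),$$
and there are at most $\log_2\log_2K$ phases. Inequality (12) also holds for the final run, for all $t\le K$. By (9), that run costs $O(K\epsilon_b+\Gamma\sqrt{dK}+\sqrt d\,C_2)$. If Line 1 reduced $b$, the reduced value satisfies $K^{2^{-b-1}}\le16$. The stated bound follows in either case. ∎

## Appendix C: Proofs for Adversarial Initial States

### C.1 Proof of Theorem 4

No label arrives during a segment, so its length and features are independent of its reward noise. After division by $\sqrt{Ht_i}$, this noise is conditionally 1-sub-Gaussian. Moreover, $\sum_i\|X_i\|_2^2/(Ht_i)\le HK\le\lambda K$, so
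$$\det\Sigma\le\lambda^d(1+K)^d.\tag{15}$$
Lemma D.2(iv) gives $\|\hat\theta-\theta^*\|_\Sigma\le\beta$. Gaussian concentration gives $\|\theta_j-\hat\theta\|_\Sigma\le\beta G$, where $G=\sqrt d+\sqrt{2\iota}$. Hence
$$\|\theta_j\|_2\le B:=\sqrt d+\beta(1+G)/\sqrt\lambda=\widetilde O(d).$$

Fix a segment and condition on the history before it. Write $\|\cdot\|$ for $\|\cdot\|_{\Sigma^{-1}}$. Let $s_1,s_2,\dots$ be the initial states from the start of the segment, and let $\bar t$ be its number of episodes. Let $T_j$ be the retirement time of copy $j$, with $T_j=\infty$ if it never retires. For $t\le T_j$, let $\pi_{j,t}$ be its policy at the start of episode $t$, and define
$$U_j(t)=\sum_{k\le t}\phi^{\pi_{j,k}}(s_k).$$

**Norm bounds.** Up to time $T_j$, the difference $\hat U_j(t)-U_j(t)$ is a martingale whose increments have norm at most $2H/(q\sqrt\lambda)$. By Lemma D.2(i), its norm is at most $\sqrt{Ht}\le w(t)$. One episode changes $U_j$ by at most $H/\sqrt\lambda\le w(1)$. Therefore
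$$\|U_j(t)\|\le10w(t)\ \text{ for }t\le T_j,\qquad\|U_j(T_j)\|\ge7w(T_j)\ \text{ if }T_j<\infty.\tag{16}$$

**A retired leader gives an informative label.** For $t\le\bar t$, the conditional means of the played features sum to
$$U_f(t)+q\sum_j\big(U_j(t\wedge T_j)-U_f(t\wedge T_j)\big).$$
By Lemma D.2(i), the realized feature sum $X(t)$ is within $w(t)$ of this vector. If $\bar t=T_f$, then (16) gives
$$\|X(\bar t)\|\ge(7-20qn-1)\,w(\bar t)=w(\bar t).$$
Such a segment multiplies $\det\Sigma$ by at least $1+\Lambda^2$. By (15), there are at most $d\log(1+K)/\log(1+\Lambda^2)$ such segments.

**Number of labels.** The copies depend only on the vectors $\theta_j$, the draws $I_t$, the fixed initial states and the probe trajectories. We can generate this process up to episode $K$ before drawing $f$. Thus $(T_j)_j$ is independent of $f$.

Suppose that at least $n/10$ copies retire in this process, and consider the first time this happens. Given the process, $f$ is among the retired copies with probability at least $1/10$. So a cut with a live leader is at most nine times as likely as a cut with a retired leader. This comparison does not use the concentration events. Summing over segments gives
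$$\mathbb E[M]\le\frac{10\,d\log(1+K)}{\log(1+\Lambda^2)}+O(1).$$

**Each copy nearly optimizes its own reward.** Let $F_t(\theta)=\sum_{k\le t}V_\theta(s_k)$. The regret of $\pi_{j,k}$ under $\theta_j$ lies in $[0,2BH]$ and is determined before $I_k$ is drawn. Assumption 2 bounds its sum over the episodes with $I_k=j$. Lemma D.2(ii) then gives, for $t\le T_j$,
$$F_t(\theta_j)-\langle U_j(t),\theta_j\rangle\le E(t):=\frac{2B}q\big(C_1\sqrt t+C_2+2H\iota\big).\tag{17}$$

**Some live copy is optimistic.** By obliviousness, $U^*(t)=\sum_{k\le t}\phi^{\pi^*}(s_k)$ is fixed before Line 3. Each $\theta_j$ therefore satisfies $\langle U^*(t),\theta_j\rangle\ge\langle U^*(t),\theta^*\rangle$ independently, with probability at least $\Pr(\mathcal N(0,1)\ge1)>0.158$. By Hoeffding's inequality, at least $n/10$ copies do so, except with probability $\delta$ for each $t$.

For $t\le\bar t$, fewer than $n/10$ copies have retired before episode $t$. Hence one of these optimistic copies, say $o$, has $T_o\ge t$.

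**Regret.** Let $t\le\bar t\wedge T_j$. By (17),
$$\langle U^*(t),\theta^*\rangle\le F_t(\theta_o)\le\langle U_o(t),\theta_o\rangle+E(t),$$
$$\langle U_o(t),\theta_j\rangle\le F_t(\theta_j)\le\langle U_j(t),\theta_j\rangle+E(t).$$
Combining these with (16),
$$\begin{aligned}\mathrm{Reg}_j(t):=\langle U^*(t)-U_j(t),\theta^*\rangle&\le\langle U_o(t),\theta_o-\theta_j\rangle+\langle U_j(t),\theta_j-\theta^*\rangle+2E(t)\\&\le10\beta(1+3G)\,w(t)+2E(t).\end{aligned}$$
The conditional expected regrets of the episodes in the segment sum to at most
$$\mathrm{Reg}_f(\bar t)+q\sum_j\mathrm{Reg}_j(\bar t\wedge T_j)=\widetilde O\big(d(\Lambda H+C_1)\sqrt{\bar t}+d(C_2+H)\big).$$
There are at most $M+1$ segments, counting an unfinished last one. Their lengths sum to $K$, so $\sum\sqrt{\bar t}\le\sqrt{(M+1)K}$. Taking expectations and using $\mathbb E[M]=\widetilde O(d)$ completes the proof. ∎

### C.2 Proof of Theorem 5

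In all three constructions the noise is standard Gaussian, and every transition leads to a null state $\perp$. Features have the form $\psi=(y,1)/\sqrt3$, where $y\in\mathbb R^{d-1}$, $\|y\|_2^2\le2$, and $y=0$ at $\perp$. The measure $\mu_h$ puts mass $\sqrt3\,e_d$ on $\perp$. With $\theta^*=(\vartheta,0)$, only the first step of an episode can have a nonzero mean reward, namely $\langle y,\vartheta\rangle/\sqrt3$.

**Part (a).** Let $p=d-2$, $\gamma=1/(36\Lambda)$ and
$$L=\Big\lfloor\frac{\log(K/d)}{4\log(36\Lambda)}\Big\rfloor-1.$$
We may assume $L\ge1$. Set $n=\lfloor K/(pL)\rfloor$ and $\Delta=12\Lambda/\sqrt n$. Since $2L\le\gamma^{-(L+1)}\le(K/d)^{1/4}$, we have $n\ge K/(2pL)\ge\sqrt{K/d}$. Hence $\Delta\gamma^{-L}\le1$.

Draw independent uniform signs $\sigma_{i,\ell}$. Set $\vartheta_i=\sum_{\ell\le L}\gamma^\ell\sigma_{i,\ell}$ for $i\in[p]$, and $\vartheta_{p+1}=1$. The adversary presents stages $(\ell,i)$ of $n$ episodes each, in lexicographic order. Any remaining episodes start at $\perp$. In stage $(\ell,i)$, action $a\in\{\pm1\}$ has
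$$y=a\Delta\gamma^{-\ell}(e_i-ze_{p+1}),\qquad z=\sum_{j<\ell}\gamma^j\sigma_{i,j}.$$
The state space contains all possible triples $(\ell,i,z)$, so the feature map is common to all instances. The optimal action in this stage is $\sigma_{i,\ell}$, and the other action loses at least $\frac2{\sqrt3}\cdot\frac{34}{35}\Delta\ge\Delta$.

Fix a stage and all signs other than $\sigma_{i,\ell}$. Let $O$ consist of the agent's seed and all individual rewards before the stage. Flipping $\sigma_{i,\ell}$ changes none of the initial states up to and including this stage. The KL divergence between the two laws of $O$ is at most
$$\sum_{j<\ell}\tfrac23\,n\Delta^2\gamma^{2(\ell-j)}\le n\Delta^2\gamma^2=\tfrac19.$$
By Pinsker's inequality, their total variation distance is at most $1/4$.

Let $\mathcal E$ be the event that no label is requested between the first and last episodes of the stage. The transcript $O$ determines whether $\mathcal E$ occurs and, if it does, all actions in the stage. For any such sequence of actions, the regrets under the two signs sum to at least $n\Delta$. The average regret of the stage is therefore at least $\frac{n\Delta}2(\Pr(\mathcal E)-\frac14)$.

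If $\mathbb E[M]\le pL/2$ under the prior, the probabilities $\Pr(\mathcal E)$ sum to at least $pL/2$ over the stages. The average regret is then at least
$$\frac{n\Delta pL}8\ge\frac32\Lambda\sqrt{K/2}>\Lambda\sqrt K,$$
which is a contradiction. Hence $\mathbb E[M]>pL/2$ on some instance.

**Part (b).** Use one non-null state, with $y=ae_1$ for $a\in\{\pm1\}$, and let $\vartheta=\pm e_1$. Form $2M_0$ disjoint blocks of $\lfloor K/(2M_0)\rfloor$ episodes. First let every episode start at $\perp$. Since $\mathbb E[M]\le M_0$, some block has probability at least $1/2$ of containing no request between its first and last episodes.

Now start the episodes of that block at the non-null state. Since the rule is feature-blind, this event keeps its probability. On this event, the actions in the block are independent of the sign of $\vartheta$. A wrong action loses $2/\sqrt3\ge1$, so averaging over the sign proves the claim.

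**Part (c).** Use two states $s^\pm$ and actions $a\in\{0,1\}$, with $y=\pm ae_1$ at $s^\pm$. The two instances are $\vartheta=\pm\sqrt3\,\Delta e_1$, where $\Delta=1/(2\sqrt{M_0})$.

Let $Z$ be the running sum of the played values of $y_1$. The adversary presents $s^+$ when $Z=0$ and $s^-$ when $Z=1$. Whatever the agent does, $Z$ stays in $\{0,1\}$. So the sum of $y_1$ over any segment lies in $\{-1,0,1\}$.

The means of a label under the two instances thus differ by at most $2\Delta$, and its variance is at least 1. By the chain rule, the KL divergence between the two laws of the history is at most $2\Delta^2M_0=1/2$. Their total variation distance is at most $1/2$.

In every episode, the chosen action loses $\Delta$ under exactly one of the two instances. The average regret is therefore at least $\frac{K\Delta}2(1-\frac12)=K/(8\sqrt{M_0})$. ∎

## Appendix D: Some Technical Tools

**Lemma D.1 (Spanners).** *(i) Every bounded indexed family of at least $2d$ vectors in $\mathbb R^d$ has a volumetric spanner with distinct indices.*

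*(ii) (Awerbuch and Kleinberg, 2008) In a finite family, one can find in polynomial time at most $d$ members that express every member with coefficients in $[-2,2]$.*

*Proof of (i).* We use the exchange argument for D-optimal designs (see Madan et al., 2019). Work in the span of the family. Choose $2d$ indices such that $A=\sum_iz_iz_i^\top$ has at least half the supremum of the determinant. With $c_i(z)=z_i^\top A^{-1}z$, we have $z=\sum_ic_i(z)z_i$ and $\|c(z)\|_2^2=\|z\|_{A^{-1}}^2$. This is at most 1 for a chosen member.

For any other member $z$, adding it multiplies the determinant by $1+\|z\|_{A^{-1}}^2$. The leverage scores of the resulting $2d+1$ vectors sum to at most $d$, so one of them is below $1/2$. Removing that vector keeps at least half of the determinant. Hence $(1+\|z\|_{A^{-1}}^2)/2\le2$, which gives $\|c(z)\|_2\le\sqrt3$. ∎

To allow repetition, apply (i) to the family with each member listed $2d$ times.

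**Lemma D.2 (Concentration).** *Each statement holds with probability at least $1-\delta$.*

*(i) (Pinelis, 1994) For fixed $t$, a martingale in a Euclidean space that starts at zero and has increments of norm at most $B$ satisfies $\|S_t\|\le B\sqrt{2t\iota}$.*

*(ii) For adapted variables $\xi_k\in[0,B]$ and all $t$,*
$$\sum_{k\le t}\mathbb E[\xi_k\mid\mathcal F_{k-1}]\le2\sum_{k\le t}\xi_k+2B\iota.$$

*(iii) For independent vectors $x_k\in\mathbb R^d$ with $\|x_k\|_2\le H$, the matrix $S=\sum_kx_kx_k^\top$ satisfies $\mathbb ES\preceq2S+8H^2\iota I$.*

*(iv) (Abbasi-Yadkori et al., 2011) In ridge regression with regularizer $\lambda$, predictable covariates and conditionally 1-sub-Gaussian noise, at all times*
$$\|\hat\theta-\theta^*\|_\Sigma\le\sqrt{\log(\det\Sigma/\lambda^d)+2\iota}+\sqrt\lambda\,\|\theta^*\|_2.$$

*Proof of (ii) and (iii).* For (ii), we have $e^{-x}\le1-x/2$ on $[0,1]$. So $\exp\big(\sum_{k\le t}(\frac12\mathbb E[\xi_k\mid\mathcal F_{k-1}]-\xi_k)/B\big)$ is a supermartingale, and Ville's inequality applies.

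For (iii), we use the matrix Chernoff bound (Tropp, 2012). It states that a sum of independent positive semidefinite matrices of norm at most $\varrho$, with total mean $I$, has an eigenvalue below $1/2$ with probability at most $de^{-1/(8\varrho)}$. Put $\gamma=8H^2\iota$ and $A=\mathbb ES+\gamma I$. Apply the bound to $A^{-1/2}(S+\gamma I)A^{-1/2}$ with $\varrho=H^2/\gamma$, splitting $\gamma I$ into small deterministic terms. This gives $S+\gamma I\succeq A/2$. ∎

## References

- Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.
- Awerbuch, B., Kleinberg, R. (2008). Online linear optimization and adaptive routing. *Journal of Computer and System Sciences*.
- Cassel, A., Luo, H., Rosenberg, A., Sotnikov, D. (2024). Near-optimal regret in linear MDPs with aggregate bandit feedback. *ICML*.
- Du, Y., Winnicki, A., Dalal, G., Mannor, S., Srikant, R. (2025). Reinforcement learning with segment feedback. *ICML*.
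- Efroni, Y., Merlis, N., Mannor, S. (2021a). Reinforcement learning with trajectory feedback. *AAAI*.
- Efroni, Y., Merlis, N., Saha, A., Mannor, S. (2021b). Confidence-budget matching for sequential budgeted learning. *ICML*.
- Esfandiari, H., Karbasi, A., Mehrabian, A., Mirrokni, V. (2021). Regret bounds for batched bandits. *AAAI*.
- Gao, Z., Han, Y., Ren, Z., Zhou, Z. (2019). Batched multi-armed bandits problem. *NeurIPS*.
- Han, Y., et al. (2020). Sequential batch learning in finite-action linear contextual bandits. arXiv:2004.06321.
- Hanna, O., Yang, L., Fragouli, C. (2023). Contexts can be cheap: Solving stochastic contextual bandits with linear bandit algorithms. *COLT*.
- Hazan, E., Karnin, Z. (2016). Volumetric spanners: An efficient exploration basis for learning. *JMLR*.
- He, J., Zhao, H., Zhou, D., Gu, Q. (2023). Nearly minimax optimal reinforcement learning for linear Markov decision processes. *ICML*.
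- Jin, C., Yang, Z., Wang, Z., Jordan, M. (2020). Provably efficient reinforcement learning with linear function approximation. *COLT*.
- Lau, I., McMorrow, D., Jamieson, K., Scarlett, J. (2026). Batched stochastic linear bandits with 1-bit communication constraints. arXiv:2605.30976.
- Liu, F., Wang, S., Dalal, G., Mannor, S., Du, Y. (2026). Reinforcement learning with segment reward feedback under linear function approximation. arXiv:2610.08271.
- Lu, X., Van Roy, B. (2017). Ensemble sampling. *NeurIPS*.
- Madan, V., Singh, M., Tantipongpipat, U., Xie, W. (2019). Combinatorial algorithms for optimal design. *COLT*.
- Mhammedi, Z., Block, A., Foster, D., Rakhlin, A. (2023). Efficient model-free exploration in low-rank MDPs. *NeurIPS*.
- Perchet, V., Rigollet, P., Chassang, S., Snowberg, E. (2016). Batched bandit problems. *Annals of Statistics*.
- Pinelis, I. (1994). Optimum bounds for the distributions of martingales in Banach spaces. *Annals of Probability*.
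- Price, E., Woodruff, D. (2013). Lower bounds for adaptive sparse recovery. *SODA*.
- Qiao, D., Yin, M., Min, M., Wang, Y.-X. (2022). Sample-efficient reinforcement learning with loglog(T) switching cost. *ICML*.
- Ruan, Y., Yang, J., Zhou, Y. (2021). Linear bandits with limited adaptivity and learning distributional optimal design. *STOC*.
- Simchi-Levi, D., Xu, Y. (2019). Phase transitions and cyclic phenomena in bandits with switching constraints. *NeurIPS*.
- Tropp, J. (2012). User-friendly tail bounds for sums of random matrices. *Foundations of Computational Mathematics*.
- Wang, T., Zhou, D., Gu, Q. (2021). Provably efficient reinforcement learning with linear function approximation under adaptivity constraints. *NeurIPS*.
- Yu, S., Oh, M. (2026). Practical and optimal algorithm for linear contextual bandits with rare parameter updates. arXiv:2606.00984.
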